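# Unbiased, Generation-Free ABC: Reshuffling the History to Reach the AMIS Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Generation-free approximate Bayesian computation (ABC) proposes parameters from an archive of the best simulations and reweights the whole history by adaptive multiple importance sampling (AMIS). AMIS weights are stable because they divide by the mixture of all proposals used. However, that mixture contains proposals built from the draws being weighted, so the estimator is biased even when the mixture is computed exactly. We ask whether such a run admits exactly unbiased weights with the variance of the mixture weights. We show that it does, up to a price that we determine. Our estimator swaps simulations that never reached the archive and averages their ordinary importance weights. It is unbiased at every budget and needs no further simulations. If the sampler adapts to its $\kappa$ best results and about $N$ rare matches carry the estimate, its worst-case relative excess variance, after enough swaps, is of order $(\kappa/N)\log(1+N/\kappa)$. No estimator that is unbiased for all such samplers improves on this order. The proposals need not converge or depend continuously on the archive.

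## 1 Introduction

ABC approximates a posterior by weighting simulated parameters according to how closely their output matches the data. Herold, Götz and Schug (2026) remove the generation barrier from sequential ABC. Each free worker proposes from the $k$ best results it has received, and the completed history is reweighted against a mixture of proposals. Their analysis shows that the estimate tracks a posterior tilted by a fidelity ratio, which compares the true mixture with its reconstruction.

A second error remains when that ratio equals one. A good simulation enters the archive, raises later proposals at its own location, and thereby lowers its own weight. Averaging independent runs does not remove this bias. Dividing each draw by its own proposal does remove it, but gives up the variance reduction that motivates AMIS.

The archive suggests a way to have both properties. Most simulations are too poor to enter it, so they could have occurred at other calls without changing any proposal. We average over these alternative histories.

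We make three contributions:

1. Positive weights, computed from the log, that estimate the ABC evidence and every unnormalized posterior integral without bias (§3, Theorem 1).
2. A finite-sample bound showing that these weights attain the mixture variance, and a central limit theorem (Theorem 2, Corollary 3). In the same setting, the mean squared error of AMIS can be larger by an unbounded factor (Proposition 5).
3. A matching lower bound on the price of unbiasedness, which also covers nonlinear estimators (Theorem 4).

## 2 Background and Related Work

A *record* $x=(\theta,\rho,D)$ consists of a parameter, a discrepancy $\rho\in[0,\infty)$ and a runtime. Let $\nu$ be its law when $\theta$ is drawn from the prior. We estimate integrals $\nu(\phi)$. For an ABC kernel $K_\epsilon$, the choice $\phi=K_\epsilon(\rho)$ gives the evidence, and the posterior mean of $f$ is $\nu(K_\epsilon f)/\nu(K_\epsilon)$.

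Index the calls $i=1,\dots,n$ by proposal time, and let $\mathcal E$ be the exogenous randomness of the schedule. Write $q_i$ for the density of the $i$-th proposal *relative to the prior*, viewed as a function of $x$. The execution model of Herold et al. gives

$$X_i\mid \mathcal E,X_1,\dots,X_{i-1}\;\sim\;q_i\,d\nu, \tag{1}$$

which we take as our starting point.

**Ordinary and mixture weights.** With $\bar q=\frac1n\sum_i q_i$, the two standard estimators are

$$\widehat Z^{\rm ord}=\frac1n\sum_i\frac{\phi(X_i)}{q_i(X_i)},\qquad \widehat Z^{\rm AMIS}=\frac1n\sum_i\frac{\phi(X_i)}{\bar q(X_i)}.$$

The second is the balance heuristic of Veach and Guibas (1995), applied to adaptive proposals by Cornuet et al. (2012). For deterministic proposals it minimizes the sum of the second moments of the terms among unbiased weightings. That minimum is our benchmark, the *mixture variance*

$$V=\frac1n\,\mathbb E\,\nu(\phi^2/\bar q). \tag{2}$$

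For $\widehat Z^{\rm ord}$, the harmonic mean of the $q_i$ replaces $\bar q$ in (2). If the proposals alternate between values $q_-$ and $q_+$ on the support of $\phi$, this costs a factor $(q_++q_-)^2/(4q_+q_-)$.

**Bias in recycling schemes.** Marin et al. (2019) prove consistency for a modified AMIS. Thijssen and Kappen (2018) return to ordinary weights and discard early draws. Liu and Chua (2026) describe the inflation of the mixture at a draw's own location and rescale the offending term. We know of no earlier result that gives exact unbiasedness together with the variance (2) while the proposals keep adapting and do not converge.

**Averaging over reorderings.** The device we use is an established one. Murthy (1957) Rao–Blackwellized over the order of a sample. Thompson (2006) did so by Markov chain Monte Carlo in adaptive surveys. The closest estimator to ours is the Rao–Blackwellized Horvitz–Thompson estimator of Bowden and Trippa (2017) for adaptive trials. Starting a chain at the observed data to obtain exactness goes back to Besag and Clifford (1989), and Nair and Janson (2023) use it to test adaptively collected data. Our contribution is to show that an archive supplies enough swaps to reach (2), and to find the sharp remaining loss. The upper bound uses the $H_{-1}$ method of Kipnis and Varadhan (1986). The lower bound develops the observation, familiar from flexible trials, that unspecified adaptation calls for stage weights fixed in advance (Brannath et al., 2006).

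## 3 Method

### 3.1 Overview

The method is a pass over the log after the run. The proposals stay attached to their calls while the records move between calls. We allow only moves that the sampler could not have noticed, so no proposal has to be rebuilt.

### 3.2 Gates and classes

Each call has a *gate* $e_i\in[0,\infty]$, the discrepancy a result must beat to be read by any worker. For a sequential top-$k$ archive, the gate is the $k$-th smallest discrepancy so far. Record $i$ is *active* if $\rho_i<e_i$ and *inert* otherwise.

Under asynchronous execution, an inert record can still affect the schedule through its runtime. Its *class* $c(x)$ is the part of the record on which the schedule depends. A single class suffices for sequential runs and for runtimes that are independent of $(\theta,\rho)$. Otherwise the class is the runtime, rounded as described in Appendix A.6.

### 3.3 Reshuffling loop

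**Algorithm 1** (reshuffled weights). The input is the log $(X_i,q_i,e_i)_{i\le n}$ and a number of sweeps $s\ge1$. Place record $i$ at call $i$ and repeat $sn$ times:

1. Add $1/(sn\,q_l(x))$ to the weight of every record $x$, where $l$ is its current call.
2. Draw calls $i,j$ independently and uniformly. Let $x,y$ be the records currently there.
3. If $i\ne j$, $c(x)=c(y)$ and $\min\{\rho(x),\rho(y)\}\ge\max\{e_i,e_j\}$, exchange the two records with probability
$$\min\Big\{1,\frac{q_i(y)\,q_j(x)}{q_i(x)\,q_j(y)}\Big\}.$$

With $w_i$ the accumulated weight of record $X_i$, the estimate is

$$\widehat Z=\frac1n\sum_i w_i\,\phi(X_i).$$

The weights are positive and do not depend on $\phi$, so one pass serves all bandwidths. Step 1 needs updating only when a record moves. For $k$-component proposals the pass therefore costs $O(snk)$, the same order as reweighting against $s$ proposal snapshots.

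## 4 Theoretical Analysis

The proofs are in Appendix A. Appendix A.6 relates the assumptions to the sampler of Herold et al.

**Assumption 1** (archive feedback). Put $Y_i=X_i$ if record $i$ is active and $Y_i=c(X_i)$ if it is inert. The pair $(q_i,e_i)$ is a measurable function of $\mathcal E,Y_1,\dots,Y_{i-1}$, and $q_i>0$.

**Assumption 2** (rank of the gate). For an integer $\kappa\ge1$ and all $i>\kappa$, the gate $e_i$ is at most the $\kappa$-th smallest of $\rho_1,\dots,\rho_{i-1}$.

**Assumption 3** (overlap). There are constants with $0<q_-\le q_i\le q_+<\infty$.

**Assumption 4** (classes). There are finitely many classes, each of $\nu$-probability at least $p>0$.

**Theorem 1** (exactness). *Let Assumption 1 hold. For all $n,s\ge1$ and every $\nu$-integrable $\phi$,*
$$\mathbb E\widehat Z=\nu(\phi).$$
*Moreover, $\mathbb E\,\ell(\widehat Z)\le\mathbb E\,\ell(\widehat Z^{\rm ord})$ for every convex $\ell:\mathbb R\to\mathbb R$.*

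For the variance, scale $\phi$ so that $|\phi|\le1$, suppose $\nu(\phi^2)>0$, and put

$$N=n\,\nu(\phi^2),\qquad \beta=\frac{\nu(|\phi|)^2}{\nu(\phi^2)},\qquad \psi(u)=\frac{\log(1+u)}{u}.$$

For the hard kernel, $\beta$ is the prior acceptance probability and $N$ is the expected number of matches among $n$ prior draws. ABC is the regime of small $\beta$.

**Theorem 2** (mixture variance). *Let Assumptions 1–4 hold. There is a constant $C$, depending only on $q_-,q_+,p$, such that*
$$\operatorname{Var}\widehat Z\le V\Big[1+C\Big(\psi(N/\kappa)+\sqrt\beta+n^{-1/2}+s^{-1/2}\Big)\Big].$$

The number of sweeps needed for a given relative accuracy thus does not grow with $n$. Stopping early adds variance but no bias.

**Corollary 3** (normal limit). *Consider a sequence of problems satisfying Assumptions 1–4 with the same $q_-,q_+,p$. If $N/\kappa\to\infty$, $\beta\to0$ and $s\to\infty$, then*
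$$\frac{n\,(\widehat Z-\nu(\phi))}{\big(\sum_i\phi(X_i)^2/\bar q(X_i)^2\big)^{1/2}}\;\Longrightarrow\;\mathcal N(0,1).$$

Taking $\phi=K_\epsilon(\rho)(f(\theta)-\mu)$ and inverting over $\mu$ gives confidence sets for a posterior mean. The variance $V$ itself need not have a limit after rescaling.

**The price of unbiasedness.** The term $\psi(N/\kappa)$ is, up to constants, the share of matches that were active when drawn. It cannot be removed.

**Theorem 4** (matching lower bound). *Let $n$ be even, $\kappa\ge1$ and $0<\epsilon\le\frac12$. Take the uniform prior on $\{0,1\}$ and $\phi=\mathbf 1\{\theta=0,\rho\le\epsilon\}$. Let $\widetilde Z$ be any function of the log and of independent randomness. Suppose it is unbiased for $\nu(\phi)$ for every simulator and every sampler satisfying Assumptions 1–4 with this $\kappa$, one class, $q_-=\frac12$ and $q_+=\frac32$. Then, for $\rho$ uniform on $[0,1]$ and one of two deterministic proposal sequences,*
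$$\operatorname{Var}\widetilde Z\ge(1-\epsilon)\,V\Big[1+\frac{\psi(N/\kappa)}{300}\Big].$$

Fix $N$ and $\kappa$ in this example and let $n,s\to\infty$, so that $\epsilon,\beta\to0$. The two theorems then show that the best worst-case variance ratio is

$$1+\Theta\Big(\frac\kappa N\log\Big(1+\frac N\kappa\Big)\Big).$$

In particular, unbiasedness is asymptotically free exactly when $N/\kappa\to\infty$.

**What the mixture weights lose.** AMIS can pay for active records through bias, which is more costly.

**Proposition 5** (bias at exact fidelity). *Let $n$ be even, $\phi=\mathbf 1\{\rho\le\epsilon\}$ with $\epsilon\le1$, and $N=n\epsilon\ge2\kappa$. There are a simulator with uniform $\rho$ and a top-$\kappa$ sampler, satisfying Assumptions 1–4 with one class and $q_\pm=1\pm\frac12$, for which*
$$\mathbb E\widehat Z^{\rm AMIS}\le\Big(1-\frac{\kappa}{13N}\Big)\nu(\phi),\qquad \mathbb E\big(\widehat Z^{\rm AMIS}-\nu(\phi)\big)^2\ge\frac{\kappa^2}{338\,N}\,V.$$

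For $\kappa\ll N\ll\kappa^2$, the mean squared error of AMIS is therefore an unbounded multiple of $V$. On the same runs, with rare matches and $s\to\infty$, that of $\widehat Z$ is at most $(1+o(1))V$.

## 5 Discussion

The results suggest two guidelines.

*Reshuffle when estimates will be combined.* Averaging $R$ independent runs divides the mean squared error of $\widehat Z$ by $R$, while the bias of AMIS remains. This requires logging the proposal and gate in force at each call.

*Report at a bandwidth that admits many more matches than the archive holds.* Herold et al. observe effective sample sizes of a few multiples of $k$ and suggest separating the reporting bandwidth from the sampling schedule. Theorems 2 and 4 give a further reason. At $N\asymp\kappa$ a constant-factor price for unbiasedness is unavoidable, and it vanishes as $N/\kappa$ grows.

## 6 Limitations

Unbiasedness concerns unnormalized integrals, with the budget and reporting bandwidth fixed in advance. Posterior means remain ratios, and we do not treat wall-clock deadlines. The emitted proposal densities must be evaluated exactly, including their truncation constants.

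The constant $C$ is polynomial in $q_+/q_-$ and $1/p$ and can be large. We report no experiments.

For continuous, parameter-dependent runtimes, Theorem 2 requires the rounding of Appendix A.6. Some restriction is necessary. If the class determines the record, every adaptive rule satisfies Assumptions 1 and 2 with zero gates, and the proof of Theorem 4 gives a constant-factor loss. Finally, Theorem 4 concerns estimators that work for all archive rules. It does not exclude a better estimator tailored to one known rule.

## 7 Conclusion

An archive sampler ignores most of its simulations when it adapts. Averaging over the calls at which those simulations could have occurred gives exactly unbiased weights with the mixture variance. The remaining cost is proportional to the share of matches that the sampler did read, and this order is optimal.

## Appendix A: Proofs

### A.1 Setting and proof of Theorem 1

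All spaces are standard Borel. Put $\mathcal G_i=\sigma(\mathcal E,Y_1,\dots,Y_i)$ and $\mathcal G=\mathcal G_n$. Let $\mu_i$ be the conditional law of $X_i$ given $\mathcal G_i$.

**Lemma 6** (conditional independence). *Given $\mathcal G$, the records are independent with laws $\mu_1,\dots,\mu_n$.*

*Proof.* Induct on $n$. By (1) and Assumption 1, the law of $X_n$ given the whole past is $\mathcal G_{n-1}$-measurable. Hence, given $\mathcal G_{n-1}$, the record $X_n$ is independent of the earlier ones. Since $Y_n$ is a $\mathcal G_{n-1}$-measurable function of $X_n$, conditioning on it changes only the last factor. ∎

For $i\ne j$, let $\sigma_{ij}$ exchange $X_i$ and $X_j$. Let $A_{ij}$ be the event that the conditions of step 3 hold, and let $\alpha_{ij}$ be the swap probability, which is zero off $A_{ij}$.

**Lemma 7** (swap symmetry). *On $A_{ij}$, the map $\sigma_{ij}$ preserves every $Y_l$, $q_l$ and $e_l$. It also preserves the measure*
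$$dM_{ij}=\frac{\mathbf 1_{A_{ij}}}{q_i(X_i)\,q_j(X_j)}\,d\mathbb P .$$

*Proof.* On $A_{ij}$ both records are inert at both calls and have the same class. By induction on $l$, the swapped sequence generates the same $q_l,e_l,Y_l$. In particular, $\sigma_{ij}$ maps $A_{ij}$ to itself. Given $\mathcal E$, the run has density $\prod_l q_l(x_l)$ with respect to $\nu^{\otimes n}$. Thus $M_{ij}$ has density $\mathbf 1_{A_{ij}}\prod_{l\ne i,j}q_l(x_l)$, which is invariant. ∎

*Proof of Theorem 1.* We have
$$\alpha_{ij}\,d\mathbb P=\min\{q_i(X_i)q_j(X_j),\,q_i(X_j)q_j(X_i)\}\,dM_{ij},$$
which is invariant under $\sigma_{ij}$. The arrangements $X^{(0)},X^{(1)},\dots$ visited by Algorithm 1 therefore form a reversible chain started in stationarity.

Write $\langle H\rangle=(sn)^{-1}\sum_{t<sn}H(X^{(t)})$ and $T=n\widehat Z^{\rm ord}$. Then $n\widehat Z=\langle T\rangle$, and $\mathbb ET=n\nu(\phi)$ by (1). Stationarity gives the first claim, and Jensen's inequality gives the second. ∎

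The same argument shows that $\mathbb E\langle H\rangle=\mathbb EH$ and $\operatorname{Var}\langle H\rangle\le\operatorname{Var}H$ for every $H\in L^2$.

### A.2 Proof of Theorem 2

We write $T$ as the AMIS sum, plus a term that swaps average out, plus two small remainders. Below, $C$ depends only on $q_-,q_+,p$ and may change between lines. Put $v=\nu(\phi^2)$ and $\psi=\psi(N/\kappa)$.

Let $F(r)=\nu(\rho\le r)$ and $a=\inf\{r:F(r)\ge p/2\}$. Then $F(a)\ge p/2$ and $\nu(\rho<a)\le p/2$. Hence each set $\Omega_c=\{x:c(x)=c,\ \rho(x)\ge a\}$ has mass at least $p/2$. Define
$$\chi_i(x)=\mathbf 1\{e_i\le\min(\rho(x),a)\}.$$

**Lemma 8** (active share). $\ \sum_i\mathbb E\,\nu\big(\phi^2(1-\chi_i)\big)\le CN\psi$.

*Proof.* Fix $x$ and put $r=\min(\rho(x),a)$. By Assumption 2, $\chi_i(x)=0$ implies that fewer than $\kappa$ earlier discrepancies are at most $r$. Therefore
$$\sum_i\mathbf 1\{\chi_i(x)=0,\ \rho_i\le r\}\le\kappa.$$
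Taking expectations gives $q_-F(r)\sum_i\mathbb P(\chi_i(x)=0)\le\kappa$. Also $F(r)\ge\frac p2F(\rho(x))$, and the sum of probabilities is at most $n$. Consequently
$$\sum_i\mathbb P(\chi_i(x)=0)\le\frac{C\kappa}{F(\rho(x))+\kappa/n}.$$
The measure $\phi^2d\nu$ has total mass $v$ and gives $\{F(\rho)\le u\}$ mass at most $u$. The right side decreases in $F(\rho)$, so its integral is at most
$$C\kappa\int_0^v\frac{du}{u+\kappa/n}=C\kappa\log(1+N/\kappa).\qquad∎$$

**The decomposition.** Put
$$\gamma_j(x)=\frac{\mathbf 1\{X_j\in\Omega_{c(x)}\}}{\nu(\Omega_{c(x)})\,q_j(X_j)},\qquad \bar\gamma_j(x)=\mathbb E[\gamma_j(x)\mid\mathcal G],\qquad h_{ij}=\frac{\phi\,\chi_i\chi_j\,(q_j-q_i)}{n\bar q}.$$
Both $\gamma_j$ and $\bar\gamma_j$ lie in $[0,C]$ and depend on $x$ only through its class. By Lemma 6, $\bar\gamma_j(x)$ is $\mathcal G_j$-measurable. By (1), its conditional mean given $\mathcal G_{j-1}$ is one. Define
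$$B=\sum_i\frac{\phi}{\bar q}(X_i),\qquad U=\sum_{i\ne j}U_{ij},\qquad U_{ij}=\frac{h_{ij}\gamma_j}{q_i}(X_i),$$
$$R_1=\sum_i(\phi\Delta_i)(X_i),\qquad \Delta_i=\frac1{n\,q_i\bar q}\sum_j(1-\chi_i\chi_j\bar\gamma_j)(q_j-q_i),$$
$$R_2=\sum_{i\ne j}\frac{h_{ij}(\bar\gamma_j-\gamma_j)}{q_i}(X_i).$$
The functions $\Delta_i$ are $\mathcal G$-measurable and bounded by $C$. Since $1/q_i-1/\bar q=\sum_j(q_j-q_i)/(nq_i\bar q)$,
$$T=B+U+R_1+R_2. \tag{3}$$

**Lemma 9** (the swap term). $\ \mathbb E[U\mid\mathcal G]=0$ *and* $\mathbb E\langle U\rangle^2\le CN/s$.

*Proof.* If $U_{ij}\ne0$, then the classes agree, $\max(e_i,e_j)\le\min(\rho_i,a)$, and $\rho_j\ge a$. So $U_{ij}$ vanishes off $A_{ij}$. Put
$$k_{ij}(x,y)=h_{ij}(x)\,\mathbf 1\{y\in\Omega_{c(x)}\}/\nu(\Omega_{c(x)}),$$
so that $k_{ij}=-k_{ji}$. For $f\in L^2$, Lemma 7 gives
$$\mathbb E[U_{ij}f]=\int k_{ij}(X_i,X_j)\,f\,dM_{ij}=\int k_{ij}(X_j,X_i)\,f\circ\sigma_{ij}\,dM_{ij}=-\mathbb E[U_{ji}\,f\circ\sigma_{ij}].$$
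Hence
$$\mathbb E[Uf]=\tfrac12\sum_{i\ne j}\mathbb E\big[U_{ij}(f-f\circ\sigma_{ij})\big].$$
This vanishes for $\mathcal G$-measurable $f$, which proves the first claim.

Let $\mathsf P$ be the transition operator of the chain. Its Dirichlet form is
$$\mathcal D(f)=\mathbb E[f(I-\mathsf P)f]=\frac1{2n^2}\sum_{i\ne j}\mathbb E\big[\alpha_{ij}(f-f\circ\sigma_{ij})^2\big].$$
On $A_{ij}$ we have $\alpha_{ij}\ge(q_-/q_+)^2$. Also $|U_{ij}|\le C|\phi(X_i)|/n$, so $\sum\mathbb EU_{ij}^2\le Cv$. Cauchy–Schwarz gives $\mathbb E[Uf]^2\le Cn^2v\,\mathcal D(f)$.

Take $f=(\zeta+I-\mathsf P)^{-1}U$, for which $\mathcal D(f)\le\mathbb E[Uf]$, and let $\zeta\downarrow0$. The spectral measure $m_U$ of $U$ then satisfies $\int(1-\lambda)^{-1}dm_U\le Cn^2v$.

With $L=sn$ and $-1\le\lambda<1$, we have $\sum_{t,u<L}\lambda^{|t-u|}\le2L/(1-\lambda)$. For $\lambda\ge0$ this is a geometric bound, and for $\lambda<0$ the sum is at most $L$ by alternation. Thus $\mathbb E\langle U\rangle^2\le Cn^2v/L=CN/s$. ∎

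**Lemma 10** (remainders).

(a) $\sum_i\mathbb E\,[\mu_i(|\phi|)^2]\le CN(\psi+\beta)$.

(b) $\sum_i\mathbb E\,\mu_i(\phi^2|\Delta_i|)\le CN(\psi+n^{-1/2})$.

(c) $\sum_i\mathbb E\,\mu_i(\phi^2/\bar q^2)\le n^2V+CN(\psi+n^{-1/2})$.

(d) $\mathbb E[R_2\mid\mathcal G]=0$ *and* $\mathbb ER_2^2\le CN(\beta+1/n)$.

*Proof.* Call $i$ *regular* if $\chi_i(X_i)=1$, that is, if $e_i\le a$ and record $i$ is inert. This is a $\mathcal G_i$-event. By Jensen's inequality and Lemma 8, the other calls contribute at most
$$C\sum_i\mathbb E\big[(\phi^2(1-\chi_i))(X_i)\big]\le CN\psi$$
to each of (a), (b) and (c).

For a regular call with class $c$, the law $\mu_i$ has $\nu$-density
$$f_i(x)=q_i(x)\,\mathbf 1\{c(x)=c,\ \rho(x)\ge e_i\}/z_{i,c},$$
where the normalizer satisfies $z_{i,c}\ge q_-\nu(\Omega_c)\ge q_-p/2$. Put $f_i=0$ for the other calls. Then $f_i\le C$, so $\mu_i(|\phi|)\le C\nu(|\phi|)$ for regular calls. This proves (a).

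Summing over the class gives $\mathbb E[f_i(x)\mid\mathcal G_{i-1}]=q_i(x)\chi_i(x)$. For fixed $x$, each of
$$m_0=\frac1n\sum_j\chi_j(1-\bar\gamma_j),\qquad m_1=\frac1n\sum_j\chi_j(1-\bar\gamma_j)q_j,\qquad m_2=\frac1n\sum_j(f_j-q_j\chi_j)$$
is thus an average of bounded martingale differences. Hence $\mathbb E|m_l(x)|\le Cn^{-1/2}$ for $l=0,1,2$.

Where $f_i>0$ we have $\chi_i=1$. Writing $1-\chi_j\bar\gamma_j=(1-\chi_j)+\chi_j(1-\bar\gamma_j)$ gives
$$f_i|\Delta_i|\le C\Big(\frac1n\sum_j(1-\chi_j)+|m_0|+|m_1|\Big).$$
Integrating against $\phi^2d\nu$, summing over $i$ and using Lemma 8 proves (b). Likewise, integrating $\sum_if_i\le n\bar q+n|m_2|$ against $\phi^2\bar q^{-2}d\nu$ proves (c).

For (d), condition on $\mathcal G$, which fixes all classes. Then $R_2=\sum_{i\ne j}u_{ij}\xi_j$, where
$$u_{ij}=\mathbf 1\{c(X_i)=c(X_j)\}\,\frac{h_{ij}}{q_i}(X_i),\qquad \xi_j=(\bar\gamma_j-\gamma_j)(X_j).$$
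Here $u_{ij}$ depends only on $X_i$ and satisfies $|u_{ij}|\le C|\phi(X_i)|/n$. The variable $\xi_j$ depends only on $X_j$ and is bounded and centered. By Lemma 6, $R_2$ is centered.

Split $u_{ij}$ into its conditional mean and a centered part $\tilde u_{ij}$. The $\xi_j$ are mutually orthogonal, and the products $\tilde u_{ij}\xi_j$ are orthogonal for distinct unordered pairs $\{i,j\}$. Therefore
$$\mathbb E[R_2^2\mid\mathcal G]\le\frac Cn\Big(\sum_i\mu_i(|\phi|)\Big)^2+\frac Cn\sum_i\mu_i(\phi^2).$$
By Jensen's inequality and (1), the squared sum has expectation at most
$$\mathbb E\Big(\sum_i|\phi(X_i)|\Big)^2\le q_+nv+q_+^2n^2\nu(|\phi|)^2.$$
The second sum has expectation at most $q_+nv$. This proves (d). ∎

**Conclusion of the proof.** By (3) and Lemmas 9 and 10(d),
$$\mathbb E[B+R_1\mid\mathcal G]=\mathbb E[T\mid\mathcal G]=\sum_i\mu_i(\phi/q_i).$$
The terms $\mu_i(\phi/q_i)-\nu(\phi)$ are martingale differences for $(\mathcal G_i)$. So Lemma 10(a) gives
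$$\operatorname{Var}\mathbb E[T\mid\mathcal G]\le CN(\psi+\beta). \tag{4}$$
By Lemma 6 and Lemma 10(b),(c),
$$\mathbb E\operatorname{Var}(B+R_1\mid\mathcal G)\le\sum_i\mathbb E\,\mu_i\big(\phi^2(1/\bar q+\Delta_i)^2\big)\le n^2V+CN(\psi+n^{-1/2}).$$
Apply the triangle inequality for standard deviations to $n\widehat Z=\langle B+R_1\rangle+\langle R_2\rangle+\langle U\rangle$:
$$n\,\mathrm{sd}(\widehat Z)\le\big(n^2V+CN(\psi+\beta+n^{-1/2})\big)^{1/2}+C\sqrt N\big(\sqrt\beta+n^{-1/2}+s^{-1/2}\big).$$
Now square, using $\psi,\beta\le1$ and $N/q_+\le n^2V\le N/q_-$. ∎

### A.3 Proof of Corollary 3

Note that $n\ge N\to\infty$. Swaps preserve both $B$ and $\mathbb E[B\mid\mathcal G]$, so (3) gives
$$n(\widehat Z-\nu(\phi))=B-\mathbb E[B\mid\mathcal G]+\Big\langle\big(\mathbb E[T\mid\mathcal G]-n\nu(\phi)\big)+\big(R_1-\mathbb E[R_1\mid\mathcal G]\big)+R_2+U\Big\rangle .$$
The chain average has second moment $o(N)$, by (4) and Lemmas 6, 9 and 10.

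Given $\mathcal G$, the leading term is a sum of independent centered variables bounded by $C$. Let $\Sigma^2$ be its conditional variance, and put $\widehat Q=\sum_i(\phi/\bar q)^2(X_i)$ and $Q=\mathbb E[\widehat Q\mid\mathcal G]$. Lemma 10(a) gives $\mathbb E|Q-\Sigma^2|=o(N)$, and Lemma 6 gives $\mathbb E(\widehat Q-Q)^2\le CN$.

The sum $\sum_i\phi^2(X_i)$ has compensator at least $q_-N$ and martingale variance at most $q_+N$. Hence $\widehat Q\ge N/C$ with probability tending to one. It follows that $\Sigma^2/\widehat Q\to1$ and $\Sigma\to\infty$ in probability.

By the Berry–Esseen theorem, the conditional law of $(B-\mathbb E[B\mid\mathcal G])/\Sigma$ is within $C/\Sigma$ of the standard normal in Kolmogorov distance. Slutsky's lemma completes the proof. ∎

### A.4 Proof of Theorem 4

Put $m=n/2$ and
$$g(x)=\mathbf 1\{\theta=0\}\big(\epsilon^{-1}\mathbf 1\{\rho\le\epsilon\}-1\big).$$
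For small $|t|$, let $\rho$ have density $1+tg$ on $[0,1]$ given $\theta$, with constant runtime. The derivative of $\nu(\phi)$ in $t$ is $z'=(1-\epsilon)/2$. All expectations below are at $t=0$, where $N=m\epsilon$.

Let the gate be exactly the $\kappa$-th smallest earlier discrepancy, and infinite for $i\le\kappa$. Designs $+$ and $-$ use the prior for $m$ calls and then use $q(0)=1\pm\frac12$, $q(1)=1\mp\frac12$. We may assume that $\widetilde Z$ has finite variance under both.

**The score.** The score $S=\sum_ig(X_i)$ has variance
$$I_\pm=\frac{n(1\pm\frac14)(1-\epsilon)}{2\epsilon},\qquad\text{so that}\qquad \frac{z'^2}{I_\pm}=(1-\epsilon)V_\pm .$$
The likelihood ratio $\prod_i(1+tg(X_i))$ is a polynomial in $t$. Differentiating the unbiasedness identity therefore gives $\mathbb E_\pm[\widetilde ZS]=z'$. Thus
$$\widetilde Z-\nu(\phi)=\frac{z'}{I_\pm}S+R_\pm,\qquad \operatorname{Var}_\pm\widetilde Z=\frac{z'^2}{I_\pm}+\mathbb E_\pm R_\pm^2 .$$

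**Switching between designs.** For $A\in\mathcal G_m$, the sampler that continues with design $+$ on $A$ and with design $-$ otherwise satisfies the assumptions. Comparing its unbiasedness with that of design $-$ gives $\mathbb E_+[\widetilde Z\mathbf 1_A]=\mathbb E_-[\widetilde Z\mathbf 1_A]$.

Let $H=\mathbb E[\sum_{i\le m}g(X_i)\mid\mathcal G_m]$ and $J=\mathbb EH^2$. Then $H$ is centered, $\mathbb E_\pm[SH]=J$, and $\mathbb E_+[\widetilde ZH]=\mathbb E_-[\widetilde ZH]$. Hence
$$\frac{2z'J}{5I_-}=z'J\Big(\frac1{I_-}-\frac1{I_+}\Big)=\mathbb E_+[R_+H]-\mathbb E_-[R_-H]\le2\sqrt J\,\max_\pm(\mathbb E_\pm R_\pm^2)^{1/2}.$$
Since $I_-\le I_+$, the sign attaining the maximum satisfies
$$\operatorname{Var}_\pm\widetilde Z\ge(1-\epsilon)V_\pm\Big(1+\frac{J}{25I_-}\Big). \tag{5}$$

**Information in the active records.** By Lemma 6, $H=\sum_{i\le m}\mu_i(g)$ is a sum of martingale differences. Keeping only the active matches gives
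$$J\ge\frac{(1-\epsilon)^2}{2\epsilon^2}\sum_{i\le m}\mathbb E\min(\epsilon,e_i),\qquad\text{and so}\qquad \frac J{I_-}\ge\frac1{3N}\sum_{i\le m}\mathbb E\min(\epsilon,e_i).$$
The expected number of earlier discrepancies at most $\kappa/(2i)$ is at most $\kappa/2$. By Markov's inequality, $\mathbb P(e_i>\kappa/(2i))\ge\frac12$. With $b=\kappa/(2\epsilon)\ge1$,
$$\sum_{i\le m}\mathbb E\min(\epsilon,e_i)\ge\frac\kappa4\sum_{i\le m}\frac1{i+b}\ge\frac\kappa4\log\Big(1+\frac m{2b}\Big)=\frac\kappa4\log\Big(1+\frac N\kappa\Big).$$
Thus $J/I_-\ge\psi(N/\kappa)/12$, and (5) gives the theorem. ∎

### A.5 Proof of Proposition 5

Take the uniform prior on $[0,1]$, with $\rho$ uniform and independent of $\theta$. The archive at call $j$ consists of the $\min(\kappa,j-1)$ best earlier records. Let $q_j=\frac32$ within distance $r$ of an archived parameter, and let $q_j$ be constant elsewhere. That constant is $1-O(\kappa r)$, which is at least $\frac12$ for small $r$.

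Let $\tau_i\le n$ be the number of calls at which record $i$ is in the archive. It depends only on the discrepancies. As $r\to0$, with probability tending to one no two parameters lie within distance $r$, and then $\bar q(X_i)=1+\tau_i/(2n)+O(\kappa r)$. The weights are bounded, so
$$\lim_{r\to0}\big(\epsilon-\mathbb E\widehat Z^{\rm AMIS}\big)=\frac1n\,\mathbb E\sum_i\frac{\phi(X_i)\,\tau_i}{2n+\tau_i}\ge\frac1{3n^2}\sum_{j=0}^{n-1}\mathbb E\min\big(\kappa,\mathrm{Bin}(j,\epsilon)\big).$$
The last step counts the archived matches call by call.

For the $n/2$ indices $j\ge n/2$, the binomial mean is at least $\kappa$. A binomial median is at least the integer part of the mean, so each such term is at least $\kappa/2$. The limit is therefore at least $\kappa/(12n)$, and the deficit exceeds $\kappa/(13n)$ for small $r$. Since $\nu(\phi)=N/n$ and $V\le2N/n^2$, both claims follow. ∎

### A.6 Status of each assumption for the generation-free sampler

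**Assumption 1.** In §3 of Herold et al., a worker uses only the $2k$ best records it has received. Its call counters, stored bandwidths and snapshots are determined by such records and the schedule. Take $e_i$ to be the largest, over workers, of the $2k$-th smallest discrepancy received by the time of call $i$, resolving ties in favor of incumbents. Each worker's threshold only decreases, so an inert record is never read. In their Appendix C the bandwidth search reads every record inside the current bandwidth. Raising the gate accordingly preserves Assumption 1, and hence Theorem 1.

**Assumption 2.** For the rule of their §3, this holds with $\kappa=2k+l$ if no worker lacks more than $l$ earlier results. Under immediate delivery, $l$ is at most the number of workers. For the raised gate, it must be assumed.

**Assumption 3.** This holds for truncated Gaussian mixtures on a bounded prior box with a covariance floor. However, $q_-$ can be very small unless a fixed share of the proposals is drawn from the prior.

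**Assumption 4.** Runtimes independent of $(\theta,\rho)$ can be placed in $\mathcal E$, leaving one class. For dependent runtimes in a compact subinterval of $(0,\infty)$, let each worker pad its runtime to the next integer power of $1+\eta$ and use the padded value as the class. This gives finitely many classes and costs at most a fraction $\eta$ of worker time. No worker waits for another.
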